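# Unique Factorization of Gaussian Maxima via Concatenated Slot Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson and Ghurye asked in 1977–78 when the law of the coordinatewise maximum of independent Gaussian vectors determines the laws of the vectors. Earlier answers concern low dimensions or give sufficient conditions on the covariances. We solve the problem in every dimension, for all means and all nonsingular covariances. The maximum determines the number of vectors and their independent coordinate blocks, and regrouping these blocks is the only ambiguity. The same holds for finite Gaussian mixtures, and for arbitrary order statistics of unknown rank. We treat the question as one about mixtures of concatenated vectors, which also appear in probabilistic slot attention. We then prove that Gaussian distribution functions with connected covariance graphs are algebraically independent.

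## 1 Introduction

Many measurements record only an extreme of several hidden quantities. A market trades the smaller of supply and demand, a parallel system fails with its last component, and a max pooling layer keeps the largest value of each feature. Often neither the number of hidden quantities nor the identity of the extreme one is recorded.

Without distributional assumptions they cannot be recovered, since any univariate distribution function factors as $F^{1/2}\cdot F^{1/2}$. Anderson and Ghurye [1, 2] therefore asked whether a product of *Gaussian* distribution functions determines its factors. This is the first problem in Mukherjea's survey [14]. It has been studied in dimensions one, two and three, and under additional hypotheses in higher dimensions (Table 1). To our knowledge the general case has remained open. It cannot be reduced to lower dimensions by taking marginals (§6).

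Our setting resembles that of Kori et al. [12] in object-centric learning. They concatenate an unordered collection of Gaussian vectors, called *slots*, and regard the result as a draw from one large Gaussian mixture. Identifying that mixture then identifies the slots. Their theorem needs a weakly injective decoder, whereas every fibre of the maximum of two or more slots is infinite. We show that mixtures of concatenated slots can nevertheless be identified from the maximum.

**Table 1.** Results on the Anderson–Ghurye problem. Earlier hypotheses are summarized only by type.

| Work | Dimension | Slot laws | Observation | Conclusion |
|---|---|---|---|---|
| [1] | 1 | Gaussian | maximum | uniqueness |
| [2, 15] | 2 | Gaussian | maximum | uniqueness under covariance conditions |
| [17] | 3 | Gaussian | maximum | uniqueness under covariance conditions |
| [16] | any | Gaussian | maximum | sufficient conditions |
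| **This paper** | any | Gaussian mixtures | order statistics of unknown rank | necessary and sufficient condition |

**Contributions.** **(i)** We prove that Gaussian distribution functions with connected covariance graphs satisfy no polynomial relation on any open set (Theorem 1). **(ii)** We determine exactly when two lists of independent Gaussian mixtures have the same coordinatewise order statistics in law. This settles the Anderson–Ghurye problem (Theorem 2 and Corollary 2). **(iii)** We allow unknown monotone piecewise affine distortions of the coordinates (Corollary 3), and prove that distinct connected Gaussian slots can be estimated from their maximum at the parametric rate (Theorem 3).

## 2 Related Work

**Identification from Maxima.** After the univariate and bivariate results of Anderson and Ghurye [1, 2], the bivariate case was extended by Mukherjea, Nakassis and Miyashita [15]. The closest work is that of Mukherjea and Stephens on the trivariate [17] and multivariate [16] cases. We claim no priority for the special cases these papers cover, and our proofs do not use them.

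A different problem concerns the *scalar* maximum or minimum of the coordinates of a single dependent Gaussian vector [5, 18, 22]. We do not address it. Basu and Ghosh [5] already used the non-elementary nature of the normal distribution function in that setting, and the same fact underlies our Lemma 1.

**Identifiable Mixtures and Slots.** Distinct Gaussian distribution functions are linearly independent [24]. Kivva et al. [10] combined mixture identifiability with analytic continuation to handle piecewise affine decoders, and Kori et al. [12] applied this to slots. See [23] for a recent development. Theorem 1 strengthens linear independence to algebraic independence.

**Iterated Integrals.** Recursive differentiation of Gaussian orthant probabilities is classical [20], and Aomoto [3] expressed spherical simplex volumes as iterated integrals. The algebra of iterated integrals and its relation to Lie brackets are due to Chen [6] and Ree [21]. Our proof of Lemma 1 adapts the minimal-relation argument of Deneufchâtel et al. [7]. In dimension one, Theorem 1 is a standard consequence of the Ostrowski–Kolchin theorem [11, 19]. The new step is Lemma 3, which turns connectivity of a covariance graph into a derivation that isolates one Gaussian.

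## 3 Background

**Notation.** Let $[d]=\{1,\dots,d\}$, and let $\varphi$ be the standard normal density. For nonempty $B\subseteq[d]$, a *Gaussian on $B$* is a nonsingular normal law $\alpha=\mathcal N(\mu,\Sigma)$ on $\mathbb R^B$. We write $B_\alpha=B$ and regard its distribution function
$$\Phi_\alpha(x)=\mathbb P(X_j\le x_j\text{ for all }j\in B),\qquad X\sim\alpha,$$
as a function on $\mathbb R^d$. A *GMM on $B$* is a finite mixture of Gaussians on $B$.

**The Anderson–Ghurye Problem.** If $s_1,\dots,s_K\in\mathbb R^d$ are independent with Gaussian laws $\alpha_1,\dots,\alpha_K$, their coordinatewise maximum has distribution function $\prod_k\Phi_{\alpha_k}$. The problem is to decide when
$$\Phi_{\alpha_1}\cdots\Phi_{\alpha_K}=\Phi_{\beta_1}\cdots\Phi_{\beta_{K'}}\tag{1}$$
forces $K=K'$ and equality of the two lists up to order.

**Blocks.** There is an obstruction when a slot splits into independent groups of coordinates.

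**Definition 1 (Blocks).** A GMM on $B$ is *indecomposable* if it is not the product of its marginals on two nonempty complementary subsets of $B$. Repeated splitting writes any GMM as a product of indecomposable marginals. These marginals, each with its coordinate set, are its *blocks*.

The blocks do not depend on how the splitting is done (Appendix D). A Gaussian is indecomposable exactly when its covariance graph, which joins $i\ne j$ if $\Sigma_{ij}\ne0$, is connected. We then call the Gaussian *connected*. Let $\mathcal C$ be the set of connected Gaussians on all nonempty subsets of $[d]$.

## 4 Pooled Slot Mixtures

**Pooling.** A *pooled slot model* consists of independent slots $s_k\sim G_k$, $k\in[K]$, where each $G_k$ is a GMM on $[d]$, and a rank vector $r\in[K]^d$. We observe $z\in\mathbb R^d$, where
$$z_j=\text{the }r_j\text{-th smallest of }s_{1j},\dots,s_{Kj}.$$
The maximum corresponds to $r=(K,\dots,K)$.

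**Aggregates of Concatenated Slots.** The left side of (1) is the distribution function of the concatenation $(s_1,\dots,s_K)$, evaluated at $(x,\dots,x)$. It is also a monomial in the functions $\Phi_\alpha$, $\alpha\in\mathcal C$. As in [12], we pass from one concatenation to a finite mixture of concatenations, which we call an *aggregate*. Here their lengths may differ.

The maximum of an aggregate has a distribution function that is a polynomial in the $\Phi_\alpha$. This larger class is easier to work with, because polynomial relations can be differentiated to lower their degree. We construct the required derivations on a line in $\mathbb R^d$.

**Ordered Integrals.** A *letter* is a pair $a=(m,\sigma)$ with $\sigma>0$. Let $g_a$ be the density of $\mathcal N(m,\sigma^2)$, so that
$$g_a=\kappa_ae^{q_a},\qquad \kappa_a>0,\qquad q_a(t)=\frac{2mt-t^2}{2\sigma^2}.$$
Distinct letters have distinct $q_a$. For finite words in these letters, set
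$$I_\emptyset=1,\qquad I_{aw}(t)=\int_0^tg_a(\tau)I_w(\tau)\,d\tau .$$
We use the following spaces.

- $\mathcal Q$ is the space of real polynomials of degree at most two that vanish at $0$.
- $\mathcal E$ is the ring of finite sums of terms $pe^q$, with $p$ a real polynomial and $q\in\mathcal Q$.
- $\mathcal A_n$ is the real span of the $I_w$ with length $|w|\le n$, and $\mathcal A_{-1}=\{0\}$.
- $\mathcal B_n$ is the $\mathcal E$-span of $\mathcal A_n$, and $\mathcal B=\bigcup_n\mathcal B_n$.

**Residual Forms.** For $X\sim\alpha$, $T\subset B_\alpha$ and $j\in B_\alpha\setminus T$, define
$$\ell^\alpha_{j\mid T}(x)=\frac{x_j-\mathbb E[X_j\mid X_T=x_T]}{\sqrt{\operatorname{Var}(X_j\mid X_T)}} .$$
This affine function involves $x_j$ and no coordinate outside $T\cup\{j\}$.

Let $\mathcal F$ be a finite set of Gaussians. A line $x(t)=u+tv$ is *generic for $\mathcal F$* if

1. every residual form of a member of $\mathcal F$ is nonconstant on the line, and
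2. two such forms that agree up to sign on the line agree up to sign on $\mathbb R^d$.

The first condition holds when $v$ avoids finitely many hyperplanes. The second holds when $u$ avoids the zeros of the finitely many nonzero functions $\ell\pm\tilde\ell$. Generic lines therefore exist, and they pass through a dense set of points.

On a generic line write $\ell(x(t))=c(t-m)$. Assign to $\ell$ the letter $[\ell]=(m,1/|c|)$ and the sign $\varepsilon(\ell)=\operatorname{sign}c$. Then
$$\varphi\big(\ell(x(t))\big)\frac{d}{dt}\ell(x(t))=\varepsilon(\ell)\,g_{[\ell]}(t),\qquad [\ell]=[\tilde\ell]\iff\ell=\pm\tilde\ell. \tag{2}$$
Finally, put $H_\alpha(t)=\Phi_\alpha(x(t))$.

## 5 Theory: Unique Factorization Result

This section states the results and sketches the arguments. Complete proofs are in the appendices.

**Definition 2 ($\sim_b$-equivalence).** Two lists of GMMs on $[d]$ are *$\sim_b$-equivalent* if the blocks of all their members form the same multiset.

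*Remark 1.* Equivalent lists have the same length, namely the number of blocks containing coordinate $1$. They differ only in how blocks are grouped into slots and in the order of the slots.

**Lemma 1 (Derivations on Ordered Integrals).**

*(a) The functions $e^qI_w$, with $q\in\mathcal Q$ and $w$ a word, are linearly independent over $\mathbb R(t)$. Hence each letter $a$ defines an $\mathcal E$-linear map $D_a:\mathcal B\to\mathcal B$ by $D_aI_{aw}=I_w$, and $D_aI_w=0$ if $w$ does not begin with $a$.*

*(b) If $f'=\sum_ag_af_a$ is a finite sum with $f_a\in\mathcal A_{n-1}$, then $f\in\mathcal A_n$ and $D_af=f_a$.*

*(c) $\mathcal B$ is a ring, and each $D_a$ is a derivation: $D_a(f\tilde f)=\tilde fD_af+fD_a\tilde f$.*

*Proof Sketch.* Differentiating a minimal relation would give a Gaussian density an antiderivative equal to a rational multiple of itself. See Appendix B.

**Lemma 2 (Expansion over Orderings).** *Fix a line generic for $\mathcal F$. If $\alpha\in\mathcal F$ and $|B_\alpha|=n$, then $H_\alpha\in\mathcal A_n$, and for all letters $a_1,\dots,a_n$,*
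$$D_{a_n}\cdots D_{a_1}H_\alpha=\sum_{(i_1,\dots,i_n)}\ \prod_{k=1}^n\varepsilon\big(\ell^\alpha_{i_k\mid\{i_1,\dots,i_{k-1}\}}\big).\tag{3}$$
*The sum is over the orderings of $B_\alpha$ with $[\ell^\alpha_{i_k\mid\{i_1,\dots,i_{k-1}\}}]=a_k$ for every $k$.*

*Proof Sketch.* Each differentiation conditions on one more coordinate. See Appendix B.

**Lemma 3 (Isolating a Connected Gaussian).** *Fix a line generic for $\mathcal F$, and let $\alpha\in\mathcal F$ be connected with $|B_\alpha|=n$. There is an $\mathcal E$-linear derivation $\Delta_\alpha$ of $\mathcal B$ that vanishes on $\mathcal B_{n-1}$ and satisfies*
$$\Delta_\alpha H_\alpha=1,\qquad \Delta_\alpha H_\beta=0\quad\text{for all }\beta\in\mathcal F\setminus\{\alpha\}\text{ with }|B_\beta|\le n .$$

*Proof Sketch.* Order the coordinates so that each one after the first is correlated with an earlier one. Take the iterated commutator of the corresponding maps $D_a$. See Appendix C.

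**Theorem 1 (Algebraic Independence).** *Let $\alpha_1,\dots,\alpha_m\in\mathcal C$ be distinct, and let $P$ be a nonzero real polynomial in $m$ variables. Then $P(\Phi_{\alpha_1},\dots,\Phi_{\alpha_m})$ does not vanish identically on any nonempty open subset of $\mathbb R^d$.*

*Proof Sketch.* A derivation from Lemma 3 turns any relation on a generic line into one of lower degree. See Appendix C.

**Corollary 1 (Aggregate Identifiability).** *Choose at random one of finitely many nonempty lists of Gaussians on $[d]$, and draw independent slots from it. The distribution function of their maximum, on any nonempty open set, determines the probability of each $\sim_b$-class of lists.*

**Theorem 2 ($\sim_b$-Identifiable Slots).** *For pooled slot models $(G_1,\dots,G_K;r)$ and $(G'_1,\dots,G'_{K'};r')$, the following are equivalent.*

1. *The distribution functions of $z$ and $z'$ agree on a nonempty open set.*
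2. *The vectors $z$ and $z'$ have the same law.*
3. *$K=K'$, $r=r'$, and the two lists are $\sim_b$-equivalent.*

*Proof Sketch.* By Theorem 1, the distribution function of $z$ corresponds to a unique polynomial. Its degrees give $K$ and $r$. The irreducible factors of its top component are the blocks. See Appendix D.

**Corollary 2 (Solution of the Anderson–Ghurye Problem).** *Equation (1) holds if and only if the two lists have the same multiset of connected Gaussian blocks. More generally, the law of $z$ determines a list of GMM slots up to order if and only if its blocks can be grouped into only one multiset of laws on $[d]$. This is so whenever at most one slot is decomposable. In particular, it is so when $d=1$, and when all slots are connected Gaussians.*

**Corollary 3 (Unknown Monotone Decoders).** *Let $h_j,\tilde h_j:\mathbb R\to\mathbb R$ be continuous, nondecreasing, nonconstant and piecewise affine with finitely many pieces. Suppose that $(h_j(z_j))_j$ and $(\tilde h_j(z'_j))_j$ have the same law, for two pooled slot models. Then $K=K'$ and $r=r'$. Moreover, there is a map $L(x)=(\lambda_jx_j+c_j)_j$, with all $\lambda_j>0$, such that the list of laws of $Ls_1,\dots,Ls_K$ is $\sim_b$-equivalent to $(G'_1,\dots,G'_K)$.*

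For the last result, let $\theta=(\mu_k,\Sigma_k)_{k\le K}$ parametrize $K$ Gaussians on $[d]$, and let $F_\theta$ be the distribution function of their maximum. Write $\operatorname{dist}(\theta,\theta^*)$ for Euclidean distance minimized over permutations of the slots.

**Theorem 3 (Stable Recovery).** *Suppose that the Gaussians in $\theta^*$ are distinct and connected. For every compact set $\Theta$ of nonsingular parameters there is $c>0$ such that*
$$\|F_\theta-F_{\theta^*}\|_\infty\ge c\operatorname{dist}(\theta,\theta^*)\qquad\text{for all }\theta\in\Theta.$$
*Suppose also that $\theta^*\in\Theta$, and let $\hat F_N$ be the empirical distribution function of $N$ independent draws from $F_{\theta^*}$. Then any estimator $\hat\theta_N$ minimizing $\|\hat F_N-F_\theta\|_\infty$ over $\Theta$ satisfies $\operatorname{dist}(\hat\theta_N,\theta^*)=O_{\mathbb P}(N^{-1/2})$.*

*Proof Sketch.* Lemma 3 shows that $\theta\mapsto F_\theta$ has an injective differential at $\theta^*$. See Appendix E.

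## 6 Examples

We illustrate the scope of the results with exact examples.

**Regrouping Occurs.** Let $\nu_i=\mathcal N(i,1)$. The lists $(\nu_0\otimes\nu_0,\ \nu_1\otimes\nu_1)$ and $(\nu_0\otimes\nu_1,\ \nu_1\otimes\nu_0)$ have the same maximum in law. For Gaussian slots with diagonal covariances, pooling thus loses all information about which features belong together. Arbitrarily weak correlations along a spanning tree of each slot restore identifiability.

**Case Study: Marginals Do Not Suffice.** Let $d\ge3$, and attach a sign to each edge of the cycle on $[d]$. Consider the centred Gaussian with unit variances, covariance $\pm1/3$ on each edge according to its sign, and all other covariances zero. It is connected, and it is nonsingular by diagonal dominance.

Form one list from the $2^{d-1}$ sign patterns with product $+1$, and another from those with product $-1$. Deleting a coordinate removes two edges, and every pattern on the remaining edges occurs twice in each list. The two maxima therefore have the same marginal on every proper subset of $[d]$. By Corollary 2, their joint laws differ.

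**Case Study: Anonymous Auctions.** In a second-price auction with truthful bidding, the price is the second largest of $K\ge2$ values. With independent values, the bidders' distributions can be identified nonparametrically from the price together with the winner's identity [4, 13]. If each log-value follows a finite Gaussian mixture, Theorem 2 shows that the law of the price alone determines $K$ and all the distributions, up to order.

**Case Study: Singular Covariances.** Let $Z$ be standard normal with distribution function $\Phi$. The vector $(Z,Z)$ has distribution function $F(x)=\Phi(\min(x_1,x_2))$, and $(F-\Phi(x_1))(F-\Phi(x_2))=0$. Nonsingularity therefore cannot be dropped from Theorem 1.

## 7 Discussion

Theorem 1 says that Gaussian distribution functions generate a polynomial ring whose variables are the connected Gaussians. Mixing corresponds to convex combination in this ring, and taking maxima corresponds to multiplication. Once mixtures of concatenated slots are known to be identifiable, the Anderson–Ghurye problem reduces to unique factorization of polynomials.

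**Limitations & Future Work.** Our slots are independent, or conditionally independent in Corollary 1, and our mixtures are finite and nonsingular. Corollary 3 covers decoders that act on each coordinate separately. We have not determined the ambiguity left by a decoder that mixes coordinates. The constant in Theorem 3 is not explicit, and its behaviour as slots merge or covariance graphs disconnect remains to be studied.

## A List of Assumptions

**Assumption 1 (Nonsingularity).** Every Gaussian has a positive definite covariance matrix. Means and covariances are otherwise arbitrary.

**Assumption 2 (Finiteness).** The numbers of slots and of mixture components are finite. No bound on them needs to be known, except that $K$ is fixed in Theorem 3.

**Assumption 3 (Independence).** Slots are independent. In Corollary 1 they are independent given the chosen list.

## B Ordered Integral Proofs

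**Proof of Lemma 1.** (a) Suppose that
$$\sum_{q,w}\rho_{q,w}\,e^qI_w=0\tag{4}$$
is a nontrivial finite relation with $\rho_{q,w}\in\mathbb R(t)$. Enlarge its support to a finite set $J$ closed under $(q,aw)\mapsto(q+q_a,w)$. This is possible because the operation shortens words. Order $J$ totally so that pairs with shorter words come first.

Among nontrivial relations supported in $J$, choose one whose largest pair $(q_0,w_0)$ is as small as possible. Normalize it so that $\rho_{q_0,w_0}=1$. Applying $d/dt-q_0'$ gives another relation supported in $J$, with coefficients
$$\tilde\rho_{q,w}=\rho_{q,w}'+(q-q_0)'\rho_{q,w}+\sum_b\kappa_b\,\rho_{q-q_b,\,bw}.\tag{5}$$
These vanish at $(q_0,w_0)$ and at all larger pairs. By minimality, all of them vanish.

Let $|w|=|w_0|$ and $q\ne q_0$. The last sum in (5) is zero, so $\rho_{q,w}'=(q_0-q)'\rho_{q,w}$. The logarithmic derivative of a nonzero rational function tends to zero at infinity, whereas $(q_0-q)'$ is a nonzero polynomial. Hence
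$$\rho_{q,w}=0\qquad\text{whenever }|w|=|w_0|\text{ and }q\ne q_0.\tag{6}$$

If $w_0$ is empty, the relation reads $e^{q_0}=0$, which is false. Otherwise write $w_0=aw_1$, and apply (5) at $(q_0+q_a,w_1)$. By (6), only $b=a$ contributes to the sum. Thus $\rho=\rho_{q_0+q_a,w_1}$ satisfies
$$\rho'+q_a'\rho=-\kappa_a .$$
A complex pole of $\rho$ would give a pole of higher order on the left, so $\rho$ is a polynomial. Since $q_a'$ has degree one, the left side is then zero or has positive degree. This contradicts $\kappa_a>0$.

It follows that the $I_w$ form a basis of $\mathcal B$ over $\mathcal E$, so $D_a$ is well defined. It maps $\mathcal A_n$ into $\mathcal A_{n-1}$ and $\mathcal B_n$ into $\mathcal B_{n-1}$.

(b) Write $f_a=\sum_wc_{a,w}I_w$. Integration gives $f=f(0)+\sum_{a,w}c_{a,w}I_{aw}$, and both claims follow.

(c) By the definitions, every $f\in\mathcal A_m$ satisfies $f'=\sum_ag_aD_af$. For $f\in\mathcal A_m$ and $\tilde f\in\mathcal A_n$, we prove by induction on $m+n$ that $f\tilde f\in\mathcal A_{m+n}$ and that the product rule holds. This is clear for $m+n=0$. In general,
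$$(f\tilde f)'=\sum_ag_a\big(\tilde fD_af+fD_a\tilde f\big).$$
Each bracket lies in $\mathcal A_{m+n-1}$ by induction, so (b) gives both claims. Closure under products and the product rule extend to $\mathcal B$ by $\mathcal E$-bilinearity. ∎

**Proof of Lemma 2.** Let $X\sim\alpha$ and $B=B_\alpha$, and omit the superscript on residual forms. For $T\subseteq B$, put
$$\Phi_{\alpha\mid T}(x)=\mathbb P\big(X_j\le x_j\text{ for all }j\in B\setminus T\ \big|\ X_T=x_T\big).$$
Thus $\Phi_{\alpha\mid\emptyset}=\Phi_\alpha$ and $\Phi_{\alpha\mid B}=1$.

For $T\ne B$, the vector $R=(\ell_{j\mid T}(X))_{j\in B\setminus T}$ is a nonsingular Gaussian with standard normal marginals. It is independent of $X_T$. If $\Psi$ is its distribution function, then $\Phi_{\alpha\mid T}(x)=\Psi(y)$ with $y_j=\ell_{j\mid T}(x)$. Also,
$$\partial_j\Psi(y)=\varphi(y_j)\,\mathbb P(R_i\le y_i\text{ for all }i\ne j\mid R_j=y_j).$$
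By independence, we may add the condition $X_T=x_T$ on the right. The two conditions together say that $X_{T\cup\{j\}}=x_{T\cup\{j\}}$, so the conditional probability equals $\Phi_{\alpha\mid T\cup\{j\}}(x)$. The chain rule gives
$$\nabla\Phi_{\alpha\mid T}=\sum_{j\in B\setminus T}\varphi(\ell_{j\mid T})\,\Phi_{\alpha\mid T\cup\{j\}}\,\nabla\ell_{j\mid T}.\tag{7}$$

Let $H_{\alpha\mid T}(t)=\Phi_{\alpha\mid T}(x(t))$. By (2) and (7),
$$H_{\alpha\mid T}'=\sum_{j\in B\setminus T}\varepsilon(\ell_{j\mid T})\,g_{[\ell_{j\mid T}]}\,H_{\alpha\mid T\cup\{j\}} .$$
Induction on $|B\setminus T|$ and Lemma 1(b) show that $H_{\alpha\mid T}\in\mathcal A_{|B\setminus T|}$ and
$$D_aH_{\alpha\mid T}=\sum_{j\in B\setminus T:\ [\ell_{j\mid T}]=a}\varepsilon(\ell_{j\mid T})\,H_{\alpha\mid T\cup\{j\}}.\tag{8}$$
Applying (8) $n$ times, starting from $T=\emptyset$, gives (3). ∎

## C Algebraic Independence Proof

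We first record an identity. Let $\beta=\mathcal N(\mu,\Sigma)$ be a Gaussian on $B$, and let $(i_1,\dots,i_n)$ be any ordering of $B$. Under $\beta$, the successive residuals are independent standard normals. The vector of residual forms is therefore $W(x_B-\mu)$ with $W\Sigma W^\top=I$, and
$$\sum_{k=1}^n\ell^\beta_{i_k\mid\{i_1,\dots,i_{k-1}\}}(x)^2=(x_B-\mu)^\top\Sigma^{-1}(x_B-\mu).\tag{9}$$
As a function on $\mathbb R^d$, the right side determines $B$, $\mu$ and $\Sigma$.

**Proof of Lemma 3.** Let $\Sigma$ be the covariance matrix of $\alpha$. By connectivity, we can order $B_\alpha$ as $j_1,\dots,j_n$ so that each $j_k$ with $k\ge2$ has nonzero covariance with an earlier coordinate. Put
$$T_k=\{j_1,\dots,j_{k-1}\},\qquad\ell_k=\ell^\alpha_{j_k\mid T_k},\qquad D_k=D_{[\ell_k]}.$$

For $k\ge2$, the regression vector $\Sigma_{T_kT_k}^{-1}\Sigma_{T_kj_k}$ is nonzero, so $\ell_k$ involves at least two coordinates. Every form $\ell^\beta_{j\mid\emptyset}$ involves only one. By (2) and (8),
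$$D_kH_\beta=0\qquad\text{for all }k\ge2\text{ and }\beta\in\mathcal F.\tag{10}$$

Define $C_1=D_1$ and $C_k=D_kC_{k-1}-C_{k-1}D_k$. A commutator of derivations is a derivation, so $C_n$ is an $\mathcal E$-linear derivation. It is a signed sum of compositions of $n$ maps $D_k$, and therefore vanishes on $\mathcal B_{n-1}$.

By induction, one term in this sum is $D_n\cdots D_1$, and every other term has rightmost factor $D_k$ for some $k\ge2$. Hence (10) gives
$$C_nH_\beta=D_n\cdots D_1H_\beta\qquad\text{for all }\beta\in\mathcal F.$$

If $|B_\beta|<n$, this is zero. If $|B_\beta|=n$, it is given by (3), and an ordering $(i_1,\dots,i_n)$ contributes exactly when
$$\ell^\beta_{i_k\mid\{i_1,\dots,i_{k-1}\}}=\pm\ell_k\qquad\text{for all }k.\tag{11}$$
Squaring and summing, (9) shows that this forces $\beta=\alpha$.

For $\beta=\alpha$, the ordering $(j_1,\dots,j_n)$ contributes, and no other does. Indeed, suppose that a contributing ordering agrees with it before position $k$. The left side of (11) then involves only coordinates in $T_k\cup\{i_k\}$. The right side involves $j_k\notin T_k$, so $i_k=j_k$.

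Thus $C_nH_\alpha=\pm1$, and we take $\Delta_\alpha=\pm C_n$ with the same sign. ∎

**Proof of Theorem 1.** Each $\Phi_\alpha$ is real analytic. To see this, write it as the integral of $p_\alpha(x_{B_\alpha}+y)$ over $y\le0$, where $p_\alpha$ is the density. The integral converges locally uniformly for complex $x$.

A relation on an open set therefore holds on all of $\mathbb R^d$, and hence on a line generic for $\{\alpha_1,\dots,\alpha_m\}$. Among nonzero polynomials $P$ with $P(H_{\alpha_1},\dots,H_{\alpha_m})=0$, choose one of least total degree. It is not constant.

Among the variables that occur in $P$, choose an index $i$ with $|B_{\alpha_i}|$ largest. Applying $\Delta_{\alpha_i}$ and using Lemma 3 gives
$$(\partial_iP)(H_{\alpha_1},\dots,H_{\alpha_m})=0 .$$
The polynomial $\partial_iP$ is nonzero and has smaller degree, a contradiction. ∎

## D Slot Identifiability Proofs

Let $\mathcal R=\mathbb R[y_\alpha:\alpha\in\mathcal C]$. A polynomial ring over a field, in any set of variables, is a unique factorization domain. By Theorem 1, the substitution $y_\alpha\mapsto\Phi_\alpha$ is injective, even after restriction to a nonempty open set. We say that a polynomial *represents* the resulting function.

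Give $y_\alpha$ the multidegree $\mathbf 1_{B_\alpha}\in\mathbb N^d$, the indicator vector of its coordinate set. Write $P(1)$ for the value of $P$ when all variables equal $1$.

A Gaussian distribution function is represented by the product of the variables of its connected components. Consequently, the distribution function of a GMM $G$ on $B$ is represented by a unique polynomial $P_G$. This polynomial is homogeneous of multidegree $\mathbf 1_B$, satisfies $P_G(1)=1$, and determines $G$.

**Lemma 4 (Blocks Are Irreducible).** *If $G$ is an indecomposable GMM, then $P_G$ is irreducible in $\mathcal R$.*

*Proof.* Suppose that $P_G=P_1P_2$ with both factors nonconstant. In each of the $d$ gradings, highest degrees add under multiplication, and so do lowest degrees. Both factors are therefore homogeneous. Only constants have multidegree zero, so their multidegrees are $\mathbf 1_{B_1}$ and $\mathbf 1_{B_2}$ for a partition of $B$ into nonempty sets.

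Rescale so that $P_1(1)=P_2(1)=1$. The distribution function of $G$ is then $f_1(x_{B_1})f_2(x_{B_2})$, where $f_i\to1$ as all its arguments tend to $+\infty$. Taking these limits shows that $f_1$ and $f_2$ are the two marginal distribution functions. Thus $G$ is decomposable, a contradiction. ∎

Any splitting of a GMM into indecomposable marginals thus factors its polynomial into irreducibles. The normalization $P(1)=1$ removes the ambiguity of scalar multiples. Hence blocks are well defined, and
$$\prod_kP_{G_k}=\prod_kP_{G'_k}\quad\iff\quad(G_k)_k\sim_b(G'_k)_k.\tag{12}$$

**Proof of Corollary 1.** The distribution function of the maximum of each list is represented by a monomial. Two lists give the same monomial exactly when they are equivalent. The coefficients of the unique polynomial representing the aggregate are therefore the probabilities of the classes. ∎

**Proof of Theorem 2.** For (3)⇒(2), note that all blocks of all slots are mutually independent. The coordinate $z_j$ is the $r_j$-th smallest of the $K$ values supplied by the blocks containing $j$. Its definition does not involve the grouping of blocks into slots, so neither does the joint law of $z$. The implication (2)⇒(1) is immediate.

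For (1)⇒(3), we use the inclusion–exclusion formula for at least $r_j$ of $K$ events [8, Chapter IV]:
$$\mathbf 1\{z_j\le x_j\}=\sum_{S\subseteq[K],\ |S|\ge r_j}c(|S|,r_j)\prod_{k\in S}\mathbf 1\{s_{kj}\le x_j\},\qquad c(m,r)=(-1)^{m-r}\binom{m-1}{r-1}.$$
Multiply over $j$ and take expectations. By independence, the distribution function of $z$ is represented by
$$P=\sum_{\substack{S_1,\dots,S_d\subseteq[K]\\|S_j|\ge r_j}}\ \prod_{j=1}^dc(|S_j|,r_j)\prod_{k=1}^KP_{G_k|_{\{j:\,k\in S_j\}}}.\tag{13}$$
Here $G_k|_B$ is the marginal on $B$, and an empty marginal contributes the factor $1$.

The term indexed by $(S_1,\dots,S_d)$ has multidegree $(|S_1|,\dots,|S_d|)$. If $r_j\le m_j\le K$ for all $j$, the component of multidegree $(m_1,\dots,m_d)$ takes the value
$$\prod_jc(m_j,r_j)\binom K{m_j}\ne0$$
when all variables equal $1$. The set of multidegrees occurring in $P$ is therefore exactly $\prod_j\{r_j,\dots,K\}$.

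Under statement (1) of the theorem, both models give the same polynomial $P$, by Theorem 1. Hence $K=K'$ and $r=r'$. The component of multidegree $(K,\dots,K)$ is
$$\prod_jc(K,r_j)\prod_kP_{G_k}.$$
Its scalar factor is nonzero and is the same for both models. Now (12) gives the equivalence of the lists. ∎

**Proof of Corollary 2.** The first two assertions follow directly from Theorem 2. Suppose that at most one slot is decomposable. Then at least $K-1$ blocks have coordinate set $[d]$, and each is a whole slot in any equivalent list. The remaining slot must be the product of the remaining blocks. ∎

**Proof of Corollary 3.** Each $z_j$ has support $\mathbb R$, since all $K$ values at coordinate $j$ fall in any given open interval with positive probability. The ranges of $h_j$ and $\tilde h_j$ therefore have the same closure, which is an interval with nonempty interior.

Choose an open interval $V_j$ in its interior that avoids the finitely many values taken by $h_j$ and $\tilde h_j$ at their breakpoints. On $V_j$, both functions have increasing affine inverses. For $y\in V_j$, we have $h_j(t)\le y$ exactly when $t\le h_j^{-1}(y)$, and likewise for $\tilde h_j$.

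Let $L$ be the affine extension of $(\tilde h_j^{-1}\circ h_j)_j$ from the box $\prod_jh_j^{-1}(V_j)$. Equality of the observed laws shows that $Lz$ and $z'$ have the same distribution function on the open box $\prod_j\tilde h_j^{-1}(V_j)$.

Increasing coordinatewise maps commute with order statistics. Thus $Lz$ is the pooled vector of the GMM slots $Ls_1,\dots,Ls_K$ with ranks $r$, and Theorem 2 applies. ∎

## E Stable Recovery Proof

**Proof of Theorem 3.** Let $\alpha_1,\dots,\alpha_K$ be the Gaussians in $\theta^*$. We first show that the differential of $\theta\mapsto F_\theta$ at $\theta^*$ is injective.

Take a direction $(m_k,S_k)_{k\le K}$, with $m_k\in\mathbb R^d$ and $S_k$ symmetric. The corresponding derivative of $\Phi_{\alpha_k}$ is $\Lambda_k\Phi_{\alpha_k}$, where
$$\Lambda_k=-\sum_j(m_k)_j\,\partial_j+\frac12\sum_{i,j}(S_k)_{ij}\,\partial_i\partial_j .$$
For densities this identity follows by Fourier transformation, and integration gives it for distribution functions.

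Fix a line generic for $\{\alpha_1,\dots,\alpha_K\}$, and let $U_k$ be the restriction of $\Lambda_k\Phi_{\alpha_k}$ to it. By (7), every first or second partial derivative of $\Phi_{\alpha_k}$ is a finite sum of terms $p\,e^{q}\,\Phi_{\alpha_k\mid T}$. Here $p$ and $q$ are polynomials on $\mathbb R^d$, $\deg q\le2$, and $T\ne\emptyset$. Hence $U_k\in\mathcal B_{d-1}$.

If the derivative of $F_\theta$ in the chosen direction vanishes identically, then
$$\sum_{k=1}^KU_k\prod_{l\ne k}H_{\alpha_l}=0 .$$
Lemma 3 gives $\Delta_{\alpha_l}U_k=0$ and $\Delta_{\alpha_l}H_{\alpha_k}=\delta_{lk}$. Fix $k$ and apply all the derivations $\Delta_{\alpha_l}$ with $l\ne k$. Only the $k$-th summand survives, so $U_k=0$.

Generic lines pass through a dense set of points, so $\Lambda_k\Phi_{\alpha_k}=0$ on $\mathbb R^d$. Apply $\partial_1\cdots\partial_d$ and take Fourier transforms. The Fourier transform of a Gaussian density has no zeros, so the symbol of $\Lambda_k$ vanishes. Thus $m_k=0$ and $S_k=0$ for every $k$.

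The partial derivatives of $F_\theta$ with respect to its $M=Kd(d+3)/2$ parameters are therefore linearly independent functions at $\theta^*$. We can choose points $x^1,\dots,x^M$ such that $\theta\mapsto(F_\theta(x^i))_{i\le M}$ has an invertible derivative at $\theta^*$. The claimed inequality follows in an open neighbourhood of $\theta^*$, and by symmetry in neighbourhoods of its permutations.

The rest of $\Theta$ is compact. On it, $\theta\mapsto\|F_\theta-F_{\theta^*}\|_\infty$ is lower semicontinuous, and it is positive by Corollary 2. It is therefore bounded away from zero, while $\operatorname{dist}(\theta,\theta^*)$ is bounded above. Decreasing $c$ gives the inequality on all of $\Theta$.

Finally, the minimizing property of $\hat\theta_N$ gives
$$c\operatorname{dist}(\hat\theta_N,\theta^*)\le\|F_{\hat\theta_N}-F_{\theta^*}\|_\infty\le2\|\hat F_N-F_{\theta^*}\|_\infty .$$
In fixed dimension, the uniform error of an empirical distribution function is $O_{\mathbb P}(N^{-1/2})$ [9], which gives the stated rate. ∎
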